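# A Short Proof of the Generalization Bound for Transfer Learning under Model Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Schneider (2015) bound the generalization gap of conditional distribution matching, a method for transfer learning when $P(Y|X)$ differs between domains. Their argument rests on the stability theory of kernel ridge regression and on a convergence theorem for conditional mean embeddings. We give a short proof that uses neither. Its only probabilistic tools are the variance of a sample mean and Markov's inequality, and it gives their bound, with their explicit coefficients, at every confidence level. The original proof uses two identifications that are missing from the printed statement. We show that the statement is false if either is dropped, and we prove a corrected inequality that needs neither.

## 1 INTRODUCTION

Under model shift, a learner has $m$ labeled points from a source domain and $n$ from a target domain, usually with $n\ll m$. The inputs have the same law in both domains, but the labels depend on them differently. Conditional distribution matching (CDM), due to Wang et al. (2014), relabels the source points to agree with the target and runs kernel ridge regression on the union.

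The main theorem of Wang and Schneider (2015), their Theorem 2, compares the training error of this predictor with its target risk. In this paper we derive it from two observations. First, a ridge fit has an objective value no larger than that of the true regression function, or of zero. Second, the mean square of a function in a kernel space is a quadratic form, so one variance computation controls it for all functions at once.

The printed statement needs a qualification. Its proof treats the target labels as noiseless, and it treats the relabeled source values as equal to their own kernel fit. We prove the full bound in that setting (Theorem 1), show that it can fail outside it (Proposition 1), and supply the missing terms in general (Theorem 2). The proof of the main bound is contained in Section 4.1. Section 5 applies the same idea to the companion Offset method.

## 2 RELATED WORK

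The only earlier argument we know for the CDM bound is the original one. It uses the uniform stability of ridge regression and the resulting exponential bound (Bousquet and Elisseeff (2002)). It also uses the convergence rate of empirical conditional embeddings (Song et al. (2009), Theorem 6). The stability bound is applied to an auxiliary sample on which the predictor was not trained, a step that needs further justification. We keep Wang and Schneider's comparison with that auxiliary sample and replace both imported theorems. Our estimate holds for all functions simultaneously, so the choice of training sample does not matter.

Other analyses concern transfer through an offset. Kuzborskij and Orabona (2013) study least squares around a fixed source hypothesis, a viewpoint we use in Section 5. Du et al. (2017) and Lin and Reimherr (2024) prove excess risk rates under additional regularity. Jocteur et al. (2026) recall the stability-based Offset bound and adapt the method to causal forests. These results do not give the CDM bound.

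Our ingredients are standard. Controlling squared losses by a difference of second-moment operators is the discrepancy calculation of Mansour et al. (2009). Hilbert–Schmidt estimates for that difference appear in work on kernel PCA (Zwald and Blanchard (2005)). Rescaling features by a regularized covariance operator is familiar from Caponnetto and De Vito (2007). The identification of empirical conditional embeddings with ridge fits is due to Grünewälder et al. (2012). Our contribution is the short derivation, together with the counterexamples and the correction.

## 3 THE ALGORITHMS AND THE BOUND: A REVIEW

**Notation:** Put $N=m+n$; our $n$ is Wang and Schneider's $n_l$. The source pairs $(x_i,y_i)$, $i\le m$, and the target pairs, $m<i\le N$, form two independent i.i.d. samples. All inputs have law $P$. We write $Pu$ for the expectation of $u(x)$, $P_Nu$ for its average over all inputs, and $P_nu$ for its average over the target inputs.

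Let $\mathcal H$ be a separable reproducing kernel Hilbert space with measurable feature map $\phi$. Thus $h(x)=\langle h,\phi(x)\rangle$, and we assume $\|\phi(x)\|\le\kappa$. The *ridge fit* with parameter $\lambda$ minimizes the mean squared training error plus $\lambda\|h\|^2$ over $\mathcal H$. For $\lambda=0$ we take the minimizer of least norm. As in Wang and Schneider (2015), all labels, including transformed ones, and the predictors $h^*,h^s$ below are bounded by $M$ in absolute value. Put $\sigma=4M$.

Their proof subtracts embeddings from real labels, so it uses the label feature map $\psi(y)=y$. An empirical embedding is then a ridge fit, and the population embedding is the target regression function
$$f(x)=\mathbb E[y^t\mid x],\qquad f\in\mathcal H.$$
Membership in $\mathcal H$ is the standing assumption under which that embedding is defined (Song et al. (2009)). Put $B=\|f\|$, and note that $|f|\le M$ almost surely.

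**(1) Conditional Distribution Matching.** The source labels are replaced by $y_i^{new}=w_iy_i+b_i$. Let $\hat f_s$ be the ridge fit to the relabeled source, with parameter $\lambda_s\ge0$. Let $\hat f_t$ be the ridge fit to the target sample, with parameter $\lambda_c>0$. The vectors $\mathbf w,\mathbf b$ range over the column space of the source Gram matrix and minimize
$$\|\hat f_s-\hat f_t\|^2+\lambda_{reg}\big(\|\mathbf w-\mathbf 1\|^2+\|\mathbf b\|^2\big).\tag{1}$$
Let $\epsilon$ be any upper bound on the resulting $\|\hat f_s-\hat f_t\|$. The output $h^*$ is the ridge fit, with parameter $\lambda_t>0$, to the $N$ merged points. Write $\hat R$ for its mean squared error on those points and $R$ for its expected squared error on a new target pair.

**(2) Offset.** Fit $h^s$ to the source. Let $\hat h^o$ be the ridge fit, with parameter $\lambda_o>0$, to the target residuals $y_i-h^s(x_i)$. We study the sum $h^s+\hat h^o$.

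**The bound.** Put $\tau=\lambda_c^{1/2}+(n\lambda_c)^{-1/2}$. Wang and Schneider's Theorem 2 asserts that, with probability at least $1-\delta$,
$$|\hat R-R|\le 4M(\epsilon\kappa+C\tau)+\frac{\sigma^2\kappa^2}{\lambda_tN}+\Big(\frac{2\sigma^2\kappa^2}{\lambda_t}+4M^2\Big)\sqrt{\frac{\ln(1/\delta)}{2N}}.\tag{2}$$
Their constant $C$ is unspecified and comes from a rate of convergence in probability. Here a *constant* may depend on $\delta$, $M$, the kernel and the target law. It may not depend on $m$, $n$, $\epsilon$, the source labels or any regularization parameter. Section 4.2 shows that dependence on $\delta$ is unavoidable.

**Remark (the two identifications).** Define
$$v=\mathbb E\,(y^t-f(x))^2,\qquad \rho=\frac1N\sum_{i\le m}\big|y_i^{new}-\hat f_s(x_i)\big|.$$
Equations (4) and (5) of Wang and Schneider treat the pairs $(x_i,f(x_i))$ as draws from the target law, which means $v=0$. Their Equation (5) also replaces $y_i^{new}$ by $\hat f_s(x_i)$, which means $\rho=0$. The latter holds when $\hat f_s$ interpolates, but generally fails for $\lambda_s>0$. We therefore carry the observable quantity $\rho$ through the proof.

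## 4 ANALYSIS OF CONDITIONAL DISTRIBUTION MATCHING

### 4.1 RISK ESTIMATES FOR CDM

**Lemma 1.** *For all $\alpha>0$ and $\eta\in(0,1)$ there is $\beta\ge0$, depending only on $\alpha,\eta,P,\phi$, with the following property. If $P_r$ is the empirical law of $r$ independent draws from $P$, then with probability at least $1-\eta$,*
$$|(P_r-P)g^2|\le\frac{\alpha\|g\|^2+\beta Pg^2}{\sqrt r}\qquad\text{for all }g\in\mathcal H.\tag{3}$$

*Proof.* The operator $\Sigma=P(\phi\otimes\phi)$ has eigenvalues $\mu_j\ge0$ with $\sum_j\mu_j\le\kappa^2$. For $\gamma\ge0$ put $u(x)=(I+\gamma\Sigma)^{-1/2}\phi(x)$. Then $\|u\|\le\kappa$, and dominated convergence gives
$$P\|u\|^4\le\kappa^2\sum_j\frac{\mu_j}{1+\gamma\mu_j}\longrightarrow0\qquad(\gamma\to\infty).$$
Fix $\gamma$ with $P\|u\|^4\le\eta\alpha^2$. The operator $D=(P_r-P)(u\otimes u)$ is an average of independent centered terms, so $\mathbb E\|D\|_{HS}^2\le P\|u\|^4/r$. By Markov's inequality, $\|D\|_{HS}\le\alpha/\sqrt r$ with probability at least $1-\eta$.

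For $q=(I+\gamma\Sigma)^{1/2}g$ we have $(P_r-P)g^2=\langle q,Dq\rangle$ and $\|q\|^2=\|g\|^2+\gamma Pg^2$. Take $\beta=\alpha\gamma$. □

**Theorem 1.** *Suppose $v=0$. For every $\delta\in(0,1)$ there is a constant $C_0$ such that, with probability at least $1-\delta$,*
$$|\hat R-R|\le4M\big(\epsilon\kappa+\rho+B\lambda_c^{1/2}+C_0n^{-1/4}\big)+\frac{2\sigma^2\kappa^2}{\lambda_t}\sqrt{\frac{\ln(1/\delta)}{2N}}.\tag{4}$$
*In particular, when $v=\rho=0$, the bound (2) holds with $C=B+C_0/2$.*

*Proof.* Take $\alpha=16\kappa^2\sqrt{\ln(1/\delta)/2}$ and $\eta=\delta/2$ in Lemma 1. With probability at least $1-\delta$, inequality (3) holds for both $P_n$ and $P_N$. Work on this event, and put
$$e=\hat f_t-f,\qquad g=h^*-f,\qquad A=\alpha+\beta\kappa^2.$$

*Step 1: the target fit.* Comparing the ridge objective at $\hat f_t$ and at $f$ gives $P_ne^2+\lambda_c\|\hat f_t\|^2\le\lambda_cB^2$. Hence $P_ne^2\le\lambda_cB^2$ and $\|e\|\le2B$. Since $Pe^2\le\kappa^2\|e\|^2$, two applications of (3) give
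$$P_Ne^2\le\lambda_cB^2+8AB^2/\sqrt n.\tag{5}$$

*Step 2: the new labels.* Replacing each $y_i^{new}$ by $f(x_i)$ turns $\hat R$ into $P_Ng^2$. The squared loss is $4M$-Lipschitz in the label, and
$$|y_i^{new}-f(x_i)|\le|y_i^{new}-\hat f_s(x_i)|+\epsilon\kappa+|e(x_i)|.$$
Averaging and using Cauchy–Schwarz, we get
$$|\hat R-P_Ng^2|\le4M\big(\rho+\epsilon\kappa+\sqrt{P_Ne^2}\big).\tag{6}$$

*Step 3: the final fit.* Comparing the ridge objective at $h^*$ and at $0$ gives $\lambda_t\|h^*\|^2\le M^2$. Hence $\|g\|^2\le2M^2/\lambda_t+2B^2$. Also $R=Pg^2\le4M^2$, so (3) gives
$$|P_Ng^2-R|\le\frac{2\alpha M^2}{\lambda_t\sqrt N}+\frac{2\alpha B^2+4\beta M^2}{\sqrt N}.\tag{7}$$
The first term on the right is exactly the last term of (4).

Add (6) and (7), insert (5), and use $N^{-1/2}\le n^{-1/4}$. This proves (4) with
$$C_0=B\sqrt{8A}+\frac{\alpha B^2+2\beta M^2}{2M}.$$
Finally, (2) follows from $\tau\ge\lambda_c^{1/2}$ and the AM–GM inequality $\tau\ge2n^{-1/4}$. □

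**Remark.** The event in this proof depends only on the inputs. Thus (4) holds simultaneously for all bounded relabelings and all regularization parameters. It covers parameters chosen by cross-validation and inexact minimization of (1).

### 4.2 AN EXPLICIT CONSTANT

One standard inequality makes $C$ explicit. McDiarmid (1989) proved the following. If a function $F$ of $r$ independent variables changes by at most $c$ when any one variable changes, then $F\le\mathbb EF+c\sqrt{r\ln(1/\eta)/2}$ with probability at least $1-\eta$.

Let $u$ be a random vector in a separable Hilbert space with $\|u\|\le L$. The function $F=\|(P_r-P)(u\otimes u)\|_{HS}$ has $\mathbb EF\le L^2/\sqrt r$ and $c=2L^2/r$. Hence, with probability at least $1-\eta$,
$$|(P_r-P)\langle q,u\rangle^2|\le L^2\|q\|^2\,\frac{1+\sqrt{2\ln(1/\eta)}}{\sqrt r}\qquad\text{for all }q.\tag{8}$$

**Corollary 1.** *If $v=\rho=0$ and $\delta\le1/2$, then (2) holds with $C=B\big(1+4\kappa\ln^{1/4}(1/\delta)\big)$.*

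*Proof.* By (8) with $u=\phi$ and $\eta=\delta/2$, we may run the proof of Theorem 1 with $\beta=0$ and the smaller value $\alpha=4\kappa^2\sqrt{\ln(1/\delta)}$. The left side of (7) is at most $4M^2$. Its last term $s=2\alpha B^2/\sqrt N$ may therefore be replaced by $\min(s,4M^2)\le2M\sqrt s$. This gives
$$C_0=B\sqrt{8\alpha}+B\sqrt{\alpha/2}\le8\kappa B\ln^{1/4}(1/\delta).\qquad\square$$

**Remark.** This order in $\delta$ is optimal. Let $x$ be uniform on $\{0,1\}$, with kernel $xx'$, target label $x$, source label $0$, $\lambda_s=0$ and $M=1$. Then $v=\rho=0$. With probability $2^{-n}$ all target inputs vanish. In that case CDM returns $h^*=0$ with $\epsilon=0$, $\hat R=0$ and $R=1/2$. Take $\delta=2^{-n-1}$, $\lambda_c=n^{-1/2}$ and $\lambda_t=1$, and let $m\to\infty$. Then (2) forces $C\ge n^{1/4}/16$.

### 4.3 RISK ESTIMATES WITHOUT THE TWO IDENTIFICATIONS

**Proposition 1.** *If either $v=0$ or $\rho=0$ is omitted, there is a fixed pair of domains on which (2) fails for every constant $C$.*

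*Proof.* Take the constant kernel $1$. Then $\mathcal H$ consists of the constant functions, $\mathbf w=w\mathbf 1$ and $\mathbf b=b\mathbf 1$. Set
$$m=n^2,\quad\lambda_s=0,\quad\lambda_c=n^{-1/2},\quad\lambda_t=1,\quad\lambda_{reg}=m^{-2}.$$
Let the labels be $0$ in one domain and independent uniform signs in the other. Write $\bar y$ for the sample mean of the signs. For either assignment, $f=0$.

Some choice with $w=1$ and $|b|\le|\bar y|$ makes $\hat f_s=\hat f_t$. The minimum of (1) is therefore at most $\bar y^2/m$. So we may take $\epsilon=m^{-1/2}$, and the minimizer satisfies $(w-1)^2+b^2\le\bar y^2$. Each source label moves by at most $2|\bar y|$, so $M=3$ is admissible.

As $n\to\infty$, the right side of (2) tends to $0$. Also $\bar y\to0$ in probability. The same is true of $h^*$, which is half the mean of the merged labels. The two assignments give the following limits in probability.

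- If the signs are in the target, then $\rho=0$, while $\hat R\to0$ and $R\to1$.
- If the signs are in the source, then $v=0$, while $\hat R\to1$ and $R\to0$. □

In the first example, the $m$ relabeled points lack the noise of the target. Restoring its contribution gives a valid bound in general.

**Theorem 2.** *Let $v$ and $\rho$ be arbitrary, and let $\lambda_c$ be fixed in advance. For every $\delta\in(0,1)$ there is a constant $C$ such that, with probability at least $1-\delta$,*
$$\Big|\hat R+\frac mNv-R\Big|\le4M(\epsilon\kappa+\rho+C\tau)+\frac{2\sigma^2\kappa^2}{\lambda_t}\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

*Proof.* Keep $\alpha$ and $g$ from the proof of Theorem 1. Apply Lemma 1 to $P_n$ and $P_N$ with parameters $\alpha/2$ and $\eta=\delta/4$.

For $j>m$ put $\xi_j=y_j-f(x_j)$. Given the inputs, these variables are independent and centered, with variance at most $M^2$ and $|\xi_j|\le2M$. Ridge fits are linear in the labels, so $\hat f_t=f+e+\zeta$, where $f+e$ is the fit to the values $f(x_j)$ and
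$$\zeta=\frac1n\sum_{j>m}\xi_j(S+\lambda_cI)^{-1}\phi(x_j),\qquad S=P_n(\phi\otimes\phi).$$
Step 1 shows that this $e$ satisfies (5). Since $s/(s+\lambda_c)^2\le1/(4\lambda_c)$ for $s\ge0$, every $i\le N$ satisfies
$$\mathbb E[\zeta(x_i)^2\mid x_1,\dots,x_N]\le\frac{M^2}{n}\big\langle\phi(x_i),S(S+\lambda_cI)^{-2}\phi(x_i)\big\rangle\le\frac{M^2\kappa^2}{4n\lambda_c}.$$

Put $W=\frac1N\sum_{j>m}\xi_j\phi(x_j)$ and $V=\frac1N\sum_{j>m}(\xi_j^2-v)$. Then $\mathbb E\|W\|^2\le M^2\kappa^2/N$ and $\mathbb EV^2\le4M^4/N$. Expanding the target losses and using $R=Pg^2+v$ gives
$$\hat R+\frac mNv-R=\frac1N\sum_{i\le m}\big[(h^*(x_i)-y_i^{new})^2-g(x_i)^2\big]+(P_N-P)g^2-2\langle g,W\rangle+V.$$
As in Step 2, the first term has absolute value at most $4M(\rho+\epsilon\kappa+\sqrt{P_Ne^2}+P_N|\zeta|)$. Lemma 1 and AM–GM give
$$|(P_N-P)g^2|+2|\langle g,W\rangle|\le\frac{\alpha\|g\|^2+\beta Pg^2}{\sqrt N}+\frac{2\sqrt N}{\alpha}\|W\|^2.$$
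The first fraction is at most the right side of (7). The quantity to be bounded is therefore at most the right side of (4) plus
$$Z=4MP_N|\zeta|+\frac{2\sqrt N}{\alpha}\|W\|^2+|V|.$$
The three second-moment estimates yield
$$\mathbb EZ\le\frac{2M^2\kappa}{\sqrt{n\lambda_c}}+\frac{2M^2(\kappa^2/\alpha+1)}{\sqrt N}\le M^2(2\kappa+\kappa^2/\alpha+1)\,\tau.$$
By Markov's inequality, $Z\le2\,\mathbb EZ/\delta$ with probability at least $1-\delta/2$. A union bound finishes the proof. □

## 5 ANALYSIS OF THE OFFSET METHOD

The quadratic-form argument also gives the rate $O(1/(\lambda_o\sqrt n))$ for Offset. This section allows noisy labels and does not need $f\in\mathcal H$.

**Theorem 3.** *Let $R^t$ be the target risk of $h^s+\hat h^o$, and let $\hat R^o$ be the training error of $\hat h^o$ on the residuals. For every $m$, with probability at least $1-\delta$,*
$$|R^t-\hat R^o|\le8M^2\Big(1+\frac{\kappa^2}{\lambda_o}\Big)\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$

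*Proof.* Condition on the source sample. In $\mathcal H\oplus\mathbb R$ put
$$u(x,y)=\Big(\phi(x),\ \frac{\kappa(y-h^s(x))}{2M}\Big),\qquad q=\Big(\hat h^o,\ -\frac{2M}{\kappa}\Big).$$
The loss at $(x,y)$ is $\langle q,u(x,y)\rangle^2$, and $\|u\|^2\le2\kappa^2$. Comparison with zero gives $\lambda_o\|\hat h^o\|^2\le4M^2$, so $\|q\|^2\le4M^2(\lambda_o^{-1}+\kappa^{-2})$. Apply (8) to the $n$ target pairs. □

**Remark.** Equation (18) of Wang and Schneider bounds the risk by twice the sum of the source and offset training errors, plus a term of this order, as $m\to\infty$. Their derivation passes through a fit to the unobserved true offsets. Theorem 3 treats the computed fit directly, with no factor of two, source error or limit. Neither analysis includes the final refit on merged data in the original Offset algorithm. We also make no claim about the variant of the CDM rate in their Section 4.2, which relies on further estimates for $\mathbf w$ and $\mathbf b$.

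## 6 CONCLUSION

In the setting of its original proof, the CDM bound follows from one variance estimate and two comparisons of ridge objectives. Outside that setting the printed inequality can fail. It becomes valid once the source residual $\rho$ and the missing target noise $mv/N$ are included.
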